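# The Role of Selection in Genetic Algorithms: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estivill-Castro's convergence theorem states that, under proportional selection alone, the expected fitness of the population approaches the global maximum as the number of generations and the population size grow.

We give a short, self-contained proof that works directly with the finite population. It rests on one application of the inequality of arithmetic and geometric means and one of Hölder's inequality. It requires no approximation, no infinite-population model and no theory of Markov chains.

The proof also gives more. With $n$ chromosomes, the expected relative error in generation $i$ is at most $\rho^{ni/(n+i)}$, where $\rho<1$ is an explicit average over the search space. Thus $n$ and $i$ may grow in any manner, and a sufficient population size can be read from the bound.

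## 1 Introduction

Proportional selection favors good chromosomes, but it is a random process, and it may discard every copy of the best one. Without crossover or mutation, such a loss is permanent. The main theorem of Estivill-Castro [3, Theorem 3.1] asserts that selection nevertheless drives the expected fitness of a large population to the global maximum. The difficulty is to control the sampling error over an unbounded number of generations.

Earlier work offers two approaches. The first passes to an infinite population, where selection is a deterministic recurrence that can be solved explicitly; see Goldberg and Deb [5], Qi and Palmieri [8] and Voget [10]. Limit theorems then relate finite populations to this model, as in Nix and Vose [7] and Del Moral, Kallel and Rowe [2]. The argument in [3] is of this kind. It replaces the expectation of a ratio by a ratio of expectations in each generation, and then lets the number of generations grow. The replacement becomes exact for a fixed generation as the population grows, but a further argument is needed to take the limits in the opposite order.

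The second approach comes from population genetics, where the algorithm is known as the Wright–Fisher model with selection. Moran [6] bounded the probability that the fitter of two types takes over. Chumley, Aydogmus, Matzavinos and Roitershtein [1, Lemma 3.3 and Theorem 3.4] give a modern and more general treatment: an exponential function of the number of fitter individuals is a supermartingale, which is stopped when one type disappears. Supermartingales were also used by Rudolph [9] to study non-elitist evolutionary algorithms. Moran's method is the most direct published route to the theorem that we know.

We borrow from Moran the idea of a multiplicative potential. We choose it to be a product of reciprocal fitnesses, so that its decrease in expectation comes down to the inequality of arithmetic and geometric means. Hölder's inequality then bounds the error in every generation, and there is no need to wait for a takeover. We have not seen this combination, or the resulting bound, elsewhere. The proof uses none of the results cited above.

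Section 2 fixes the model. Section 3 contains the whole proof. Section 4 draws consequences for the population size, and Section 5 compares the proof with the earlier approaches. As an illustration we use the function $F_0$ of [3], which equals $3$ on half of the search space and $1$ on the other half.

## 2 The genetic algorithm with selection only

Let $\mathcal S$ be a finite nonempty set of *chromosomes*, let $F:\mathcal S\to(0,\infty)$ be the *fitness*, and put $M=\max_{c\in\mathcal S}F(c)$. We write $E_{\mathcal S}[h]$ for the average of a function $h$ over $\mathcal S$.

A *population* is a sequence of $n>1$ chromosomes. When the probabilities of crossover and mutation are zero, the classical genetic algorithm produces populations $P_1,P_2,\dots$ as follows.

- The members of $P_1$ are drawn independently and uniformly from $\mathcal S$.
- Given $P_i=\langle c_1,\dots,c_n\rangle$, the members of $P_{i+1}$ are drawn independently. Each copies the $j$-th member of $P_i$ with probability $F(c_j)/\sum_{l=1}^nF(c_l)$.

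**Definition 2.1** *The population fitness of $P_i=\langle c_1,\dots,c_n\rangle$ is $Av(P_i)=\frac1n\sum_{j=1}^nF(c_j)$.*

The symbol $E$ without a subscript denotes expectation over the random choices of the algorithm.

## 3 Convergence under selection

The last assertion below is Theorem 3.1 of [3], with the same hypotheses.

**Theorem 3.1** *Let $F$ be a positive function on $\mathcal S$. There is a constant $\rho\in(0,1)$, depending only on $F$ and $\mathcal S$, such that for all $n>1$ and $i\ge1$,*

$$M\left(1-\rho^{\,ni/(n+i)}\right)\;\le\;E[Av(P_i)]\;\le\;M. \tag{1}$$

*Hence $E[Av(P_i)]\to M$ whenever both $n$ and $i$ tend to infinity. Moreover, $\lim_{i\to\infty}E[Av(P_i)]$ exists for each $n$, and*

$$\lim_{n\to\infty}\ \lim_{i\to\infty}E[Av(P_i)]=M.$$

The proof has three steps, each in its own subsection.

1. One round of selection shrinks the expected proportion of weak chromosomes by a factor $W_i$ that depends on the current population.
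2. The $n$-th moment of $W_i$ is at most $\rho^n$ in every generation.
3. Hölder's inequality combines these two facts into a recurrence for the error.

**Definition 3.1** *Fix a threshold $t$ with $0<t<M$, and call a chromosome $c$ weak if $F(c)\le t$. Put*

$$G(c)=\max\{F(c),t\},\qquad \rho=E_{\mathcal S}[t/G].$$

*For $P_i=\langle c_1,\dots,c_n\rangle$, let $Y_i$ be the proportion of its members that are weak, and let*

$$W_i=\frac{nt}{G(c_1)+\dots+G(c_n)}.$$

We have $0<t/G\le1$, with equality on the right exactly at the weak chromosomes. An optimal chromosome is not weak, so $0<\rho<1$.

### 3.1 One generation

**Lemma 3.2** *Let $c$ be the chromosome in any fixed position of $P_{i+1}$. Then*

$$E[Y_{i+1}\mid P_i]\le W_iY_i\qquad\text{and}\qquad E[\,t/G(c)\mid P_i\,]\le W_i.$$

**Proof:** Suppose that $P_i$ has $k$ weak members, of total fitness $A\le kt$, and that its other members have total fitness $B\ge(n-k)t$. The product $F\cdot t/G$ equals $F$ at a weak chromosome and $t$ at any other. The selection rule therefore gives

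$$E[Y_{i+1}\mid P_i]=\frac{A}{A+B},\qquad E[\,t/G(c)\mid P_i\,]=\frac{A+(n-k)t}{A+B}.$$

Both fractions are at most $1$, so adding $kt-A\ge0$ to numerator and denominator does not decrease them. The results are $kt/(kt+B)=W_iY_i$ and $nt/(kt+B)=W_i$. □

### 3.2 All generations

**Lemma 3.3** *For all $i\ge1$, $E[W_i^{\,n}]\le\rho^n$.*

**Proof:** For $P_i=\langle c_1,\dots,c_n\rangle$, let $Z_i=\prod_{j=1}^n\bigl(t/G(c_j)\bigr)$. The inequality of arithmetic and geometric means, applied to $G(c_1),\dots,G(c_n)$, says that $W_i^{\,n}\le Z_i$. The members of $P_{i+1}$ are independent given $P_i$, so Lemma 3.2 yields

$$E[Z_{i+1}\mid P_i]\le W_i^{\,n}\le Z_i.$$

The members of $P_1$ are independent and uniform, so $E[Z_1]=\rho^n$. Thus $E[W_i^{\,n}]\le E[Z_i]\le E[Z_1]=\rho^n$. □

### 3.3 The proof of the theorem

**Proof of Theorem 3.1:** We apply Lemma 3.2, then Hölder's inequality, and then Lemma 3.3 together with $0\le Y_i\le1$:

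$$E[Y_{i+1}]\;\le\;E[W_iY_i]\;\le\;E[W_i^{\,n}]^{1/n}\,E\!\left[Y_i^{\,n/(n-1)}\right]^{1-1/n}\;\le\;\rho\,E[Y_i]^{1-1/n}.$$

Also $E[Y_1]\le\rho$, because $t/G=1$ at the weak chromosomes. By induction, $E[Y_i]\le\rho^{a_i}$, where

$$a_i=\sum_{j=0}^{i-1}(1-1/n)^j=n\left(1-(1-1/n)^i\right).$$

Since $(1-1/n)^i\le e^{-i/n}\le n/(n+i)$, we have $a_i\ge ni/(n+i)$. So, for every threshold $t$,

$$E[Y_i]\le\rho^{\,ni/(n+i)}. \tag{2}$$

As $\mathcal S$ is finite, we may choose $t<M$ so that every non-optimal chromosome is weak. Then $M(1-Y_i)\le Av(P_i)\le M$, and (2) gives (1).

Finally, by the Cauchy–Schwarz inequality,

$$E[Av(P_{i+1})\mid P_i]=\frac{\sum_jF(c_j)^2}{\sum_jF(c_j)}\ge Av(P_i). \tag{3}$$

Thus $E[Av(P_i)]$ is nondecreasing in $i$ and bounded, so it has a limit. By (1), this limit lies between $M(1-\rho^n)$ and $M$, and it tends to $M$ as $n\to\infty$. □

Inequality (3) is a familiar form of Fisher's fundamental theorem of natural selection [4]. We need it only for the existence of the inner limit.

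## 4 Practical implications

Estivill-Castro [3, Section 5] leaves open how small the population may be while still giving reasonable convergence. Since $\rho$ is explicit, the proof supplies bounds.

**Corollary 4.1** *Suppose that $F$ is not constant. Let $q$ be the proportion of $\mathcal S$ on which $F=M$, and let $rM$ be the second largest value of $F$. Then, for all $n>1$ and $i\ge1$,*

$$(1-r)(1-q)^n\;\le\;1-\frac{E[Av(P_i)]}{M}\;\le\;\bigl(1-q(1-r)\bigr)^{ni/(n+i)}.$$

**Proof:** The choice $t=rM$ gives $\rho=1-q(1-r)$ in (1). For the lower bound, with probability $(1-q)^n$ the first population contains no optimal chromosome. In that event, $Av(P_i)\le rM$ for all $i$. □

Hence the limiting relative error lies between two decaying exponential functions of $n$. It is at most $\varepsilon$ once $n\ge\ln(1/\varepsilon)/(q(1-r))$.

For $F_0$ we have $q=1/2$, $r=1/3$ and $\rho=2/3$. With $50$ chromosomes, the expected relative error in generation $50$ is at most $(2/3)^{25}<4\cdot10^{-5}$.

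For a fine encoding, both $q$ and $1-r$ may be very small. A lower threshold gives a guarantee that depends only on the proportion of nearly optimal chromosomes.

**Corollary 4.2** *Let $0<\delta<1$, and let $q_\delta$ be the proportion of $\mathcal S$ on which $F\ge(1-\delta)M$. If $n>1$ and*

$$\min\{n,i\}\ge\frac{2\ln(1/\delta)}{\delta\,q_\delta},$$

*then $E[Av(P_i)]\ge(1-\delta)^3M$.*

**Proof:** Take $t=(1-\delta)^2M$. Wherever $F\ge(1-\delta)M$ we have $t/G\le1-\delta$, so $\rho\le1-\delta q_\delta\le e^{-\delta q_\delta}$. Since $ni/(n+i)\ge\min\{n,i\}/2$, inequality (2) gives $E[Y_i]\le\delta$. The claim follows from $Av(P_i)\ge t(1-Y_i)$. □

## 5 Discussion and final remarks

To derive the theorem by Moran's method, one reduces the problem to two types and proves a one-step inequality for $e^{-2(1-r)X_i}$, where $X_i$ counts the optimal members of $P_i$. One then shows that the chain is absorbed, applies optional stopping, and averages over the first population. The result concerns the state after absorption.

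For $t=rM$, our $Z_i$ equals $r^{X_i}$, which is Moran's potential with a different base. With this base, the fitness in the selection rule cancels against its reciprocal, and no estimate of a transcendental function is needed in the one-step inequality. A single line of Hölder's inequality replaces absorption and optional stopping, and it covers every finite generation as well.

The infinite-population approach needs a limit theorem for the whole vector of frequencies, the solution of the limiting recurrence, its asymptotics, and an exchange of limits (which (3) can justify). Section 3 needs none of these. It also covers the order of limits implicit in [3], because for fixed $i$ inequality (1) gives

$$M(1-\rho^{\,i})\le\liminf_{n\to\infty}E[Av(P_i)]\le\limsup_{n\to\infty}E[Av(P_i)]\le M,$$

and the left side tends to $M$ as $i\to\infty$.

We do not claim that our constants are sharp. When $r$ is close to $1$, Moran's base is smaller than $r$ and gives a better estimate of the takeover probability. When $q$ is small, the factor $\rho^i$ is pessimistic, since the error of an infinite population eventually decays like $r^i$. Like the theorem in [3], our result concerns selection alone and makes no claim about crossover or mutation.
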